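\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\def\<{\langle}
\def\>{\rangle}
\def\E{\mathbb E}
\def\R{\mathbb R}
\def\Sp{\mathbb S^{n-1}}
\def\eps{\varepsilon}
\def\cE{\mathcal E}
\def\cF{\mathcal F}
\def\cG{\mathcal G}
\def\cD{\mathcal D}
\def\OPT{{\sf OPT}}
\def\V{{\sf V}}
\def\Cov{{\rm Cov}}
\def\de{{\rm d}}

\title{An exact form of Chevet's inequality,\\ with an application to tensor PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the maximum of $\<w,Gv\>$, where $G$ is an $N\times n$ Gaussian matrix, $v$ is a unit vector and $w$ ranges over an arbitrary subset of the unit ball. This includes the norm of $G$ as an operator from $\ell_2^n$ into any normed space. Chevet's inequality locates the maximum in a window of length $\sqrt n$. We give a variational formula for it with error $o(\sqrt n)$, uniformly over the set and over $N$. The usual Parisi formula is false in this generality. In the correct one, the order parameter is optimized separately on each Brownian path.

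For smooth norms, the term of order $\sqrt n$ is the ground state energy of a spherical spin glass. We deduce the exact threshold and accuracy of the PSD-constrained estimator that Montanari and Richard proposed for tensor PCA. Finally, we obtain a formula for Gaussian tensors of any order under an arbitrary joint constraint on $(w,v)$.
\end{abstract}

\section{Introduction}

Many estimators of a low-rank signal maximize a noisy multilinear form over a constraint set. To know their accuracy, one must know how large the noise alone can make the form. Montanari and Richard \cite{MR14} met this question twice in their study of the spiked tensor model. For maximum likelihood they used a result from spin glass theory, and they observed that the general-purpose Sudakov--Fernique bound is not tight. For unfolding with a positive semidefinite (PSD) constraint they gave only simulations.

The general question is the following. Let $G\in\R^{N\times n}$ have i.i.d.\ standard normal entries, and let $f:\R^N\to\R$ be convex and $1$-Lipschitz. Determine
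\begin{align}\tag*{Constrained PCA}
\OPT_n(f)=\E\max_{v\in\Sp}f(Gv)\,.
\end{align}
The main example is $f(x)=\sup_{w\in K}\<w,x\>$ for a subset $K$ of the unit ball. The Sudakov--Fernique comparison gives the inequality of Chevet and Gordon \cite{Che78,Gor85}: for $g$ standard normal,
\begin{align}\label{eq:chevet}
\E f(g)\le \OPT_n(f)\le \E f(g)+\sqrt n\,.
\end{align}
When $N$ is proportional to $n$, this leaves the leading constant open. When $N\gg n$, as for an unfolded tensor, $\E f(g)$ is common to all $v$, and the signal competes with the term of order $\sqrt n$. So this is the term that matters in both cases.

Our results are as follows.
\begin{description}
\item[Arbitrary constraints.] Theorem \ref{th:main} determines $\OPT_n(f)$ up to $o(\sqrt n)$ for every $f$ and every $N$. The formula involves one Brownian motion in $\R^N$ and no random matrix. It assumes no symmetry, product structure or smoothness.

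\item[Smooth norms.] If $\nabla f$ varies little over distances of order $\sqrt n$, then $(\OPT_n(f)-\E f(g))/\sqrt n$ is asymptotically the ground state energy of a spherical spin glass. Its mixture is read off from the Hermite expansion of $f$ (Theorem \ref{th:smooth}).

\item[PSD-constrained unfolding.] For order $3$ and non-symmetric noise, the estimator of \cite{MR14} has a sharp threshold at signal-to-noise ratio $n^{1/4}/\sqrt2$, against $n^{1/4}$ for plain unfolding (Theorem \ref{th:psd}).

\item[Tensors and joint constraints.] Theorem \ref{th:tensor} treats $\max\<G,w\otimes v^{\otimes(k-1)}\>$ over general sets of pairs $(w,v)$, with an arbitrary signal. Here the formula is an iterated min-max, and is less explicit.
\end{description}
All proofs are in the Appendices.

\subsection{Notations}

We write $|\cdot|$ for the Euclidean (Frobenius) norm, and $f^*$ for the Legendre transform of $f$. The domain of $f^*$ lies in the unit ball. For $G\in\R^N\otimes(\R^n)^{\otimes(k-1)}$, the vector $G\{v\}\in\R^N$ is the contraction of $G$ with $v^{\otimes(k-1)}$. For a probability measure $\nu$, we write $\nu(\alpha)=\int\alpha\,\de\nu$ and $\nu_A=\nu(\,\cdot\,|A)$. Constants $C$ depend at most on $k$, and constants $C_m$ depend also on an integer $m$ introduced in Section \ref{sec:HJ}. None of them depends on $n$, $N$ or the constraint set.

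\section{The value of constrained PCA}\label{sec:main}

For a bounded function $s:[0,1]\to\R$, define
\begin{align}\label{eq:E}
\cE(s)=\inf_{c,\gamma}\ \frac12\Big\{c\,s(1)+\int_0^1\gamma(t)s(t)\,\de t+\int_0^1\frac{\de t}{c+\int_t^1\gamma}\Big\}\in[-\infty,\infty)\,.
\end{align}
The infimum is over $c>0$ and bounded nondecreasing $\gamma\ge0$. If $s=\xi'$ for a mixture $\xi$, this is the Crisanti--Sommers formula for the ground state energy of the spherical spin glass with covariance $\xi$ \cite{CS92,Tal06,CS17,JT17}. The functional $\cE$ is monotone, and $\cE(s)\le\sqrt{s(1)}$ when $s(1)\ge0$. It equals $1$ for $s(t)=t$ and for $s\equiv1$.

A \emph{strategy} consists of a standard Brownian motion $(B_t)_{t\le 1}$ in $\R^N$ with respect to some filtration, a bounded progressively measurable process $M_t\in\R^N$, and a random vector $w$ taking finitely many values in the domain of $f^*$. Think of $M_t$ as a forecast of $w$ made at time $t$. The \emph{profile} of the strategy is the random function
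\begin{align}
s(t)=|w|^2-|w-M_t|^2\quad(t<1),\qquad s(1)=|w|^2\,.
\end{align}
We set
\begin{align}\label{eq:V}
\V_n(f)=\sup_{\text{strategies}}\ \E\Big[\<w,B_1\>-f^*(w)+\sqrt n\;\cE(s)_+\Big]\,.
\end{align}

\begin{theorem}\label{th:main}
There is a universal sequence $\delta_n\to0$ such that, for all $n$, $N$ and every convex $1$-Lipschitz $f:\R^N\to\R$,
\begin{align}
\Big|\,\E\max_{v\in\Sp}f(Gv)-\V_n(f)\Big|\le\delta_n\sqrt n\,.
\end{align}
\end{theorem}

The maximum is a $1$-Lipschitz function of $G$, so its fluctuations are of order at most one. If $X=(\R^N,\|\cdot\|)$ is a normed space with $\|\cdot\|\le|\cdot|$, the theorem reads
\begin{align}
\E\|G\|_{\ell_2^n\to X}=\sup_{\|w\|_*\le1,\ M}\E\big[\<w,B_1\>+\sqrt n\,\cE(s)_+\big]+o(\sqrt n)\,.
\end{align}
The two sides of (\ref{eq:chevet}) correspond to $0\le\cE(s)_+\le1$. The position inside the window depends on how early a near-maximizer of $\<w,B_1\>$ can be forecast.

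The Parisi formula, in its stochastic control form \cite{AC15}, would place the infimum over $(c,\gamma)$ outside the supremum in (\ref{eq:V}). In general this gives the wrong value. Take $N=1$ and $f(x)=(x-\sqrt n)_+$, so that $\OPT_n(f)=O(1)$. With $y=c+\int\gamma$, the two strategies $w=M=0$ and $w=M=1$ show that the Parisi expression is at least
\[
\sqrt n\,\inf_{y>0}\Big\{\Big(\frac y2-1\Big)_++\frac1{2y}\Big\}=\frac{\sqrt n}4\,.
\]

\subsection{Historical background}

The process $\<w,Gv\>$ has covariance $\<w,w'\>\<v,v'\>$, which is not a convex function of the two overlaps. For this reason the interpolation of Guerra \cite{Gue03} does not apply to it. Mourrat \cite{Mou21} proposed to describe such models by a Hamilton--Jacobi equation, and proved one inequality.

Limits have recently been identified for centered Ising spins \cite{CIM26}, for spherical species \cite{CM26} and for vector spins \cite{CHI26}; see also \cite{Int26}. For separable potentials $\sum_i\phi(x_i)$, the Parisi prediction is stated in \cite{MZ24}, and a formula for the pressure is proved in \cite{OAI26}. These works concern product priors, spheres or separable potentials, in proportional dimensions. Theorem \ref{th:main} requires convexity of $f$, which \cite{OAI26} does not, but it needs none of this structure. To our knowledge, no asymptotically exact formula was known for a general norm.

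\section{Smooth norms}

For differentiable $f$, let $s_f(t)=\E\<\nabla f(g),\nabla f(g_t)\>$, where $g$ and $g_t$ are standard normal vectors with correlation $t$. Equivalently, $s_f=\xi_f'$ with $\xi_f(t)=\Cov(f(g),f(g_t))$.

\begin{theorem}\label{th:smooth}
Let $f$ be convex and $1$-Lipschitz, and let $\nabla f$ be $\kappa$-Lipschitz. As $n\to\infty$ and $\kappa\sqrt n\to0$, uniformly in $N$ and $f$,
\begin{align}
\OPT_n(f)=\E f(g)+\sqrt n\,\cE(s_f)+o(\sqrt n)\,.
\end{align}
\end{theorem}

For instance, let $\phi$ be convex and $1$-Lipschitz with $\phi''$ bounded. The theorem applies to $N^{-1/2}\sum_i\phi(x_i)$ when $n=o(N)$. It also applies to the spectral function ${\rm Tr}\,\phi(A/\sqrt d)$ on symmetric $d\times d$ matrices when $n=o(d^2)$.

\section{PSD-constrained unfolding}

Consider the non-symmetric model of \cite{MR14} for order $3$, namely $X=\beta\,v_0^{\otimes3}+G/\sqrt n$ with $v_0\in\Sp$. Let $\widehat v$ be the second component of a solution of
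\begin{align}\tag*{PSD PCA}
\text{maximize }\ \<W,X\{v\}\>\quad\text{subject to}\quad W\succeq0,\ \ |W|\le1,\ \ |v|\le1\,.
\end{align}
Here $X$ is viewed as an $n^2\times n$ matrix, so that $X\{v\}$ is an $n\times n$ matrix.

\begin{theorem}\label{th:psd}
If $\beta=\lambda n^{1/4}$ with $\lambda>0$ fixed, then in probability
\begin{align}
\lim_{n\to\infty}\<\widehat v,v_0\>=\Big(1-\frac1{4\lambda^4}\Big)_+^{1/2}\,.
\end{align}
\end{theorem}

The table compares this with the two spectral estimators, whose thresholds follow from \cite{BHH21}.
\begin{center}
\begin{tabular}{|c|c|}
\hline
Constraint on $W$ & Threshold $\beta/n^{1/4}$\\ \hline
None & $1$\\
Symmetric & $2^{-1/4}$\\
Positive semidefinite & $2^{-1/2}$\\ \hline
\end{tabular}
\end{center}
Theorem \ref{th:psd} concerns the global maximizer. We do not analyze the projected power iteration used in the simulations of \cite{MR14}.

\section{Asymptotics via a Hamilton--Jacobi equation}\label{sec:HJ}

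The proofs rest on one principle. If the \emph{law} of the maximizer is prescribed, then the free energy is a smooth function of the weights defined below. After this law is split into a bounded number of parts, the overlaps concentrate at all parameter values at once. One can then interpolate along any path.

\subsection{Free energy with a prescribed law}

Fix $k\ge2$, put $\xi(q)=q^{k-1}$, and let $G\in\R^N\otimes(\R^n)^{\otimes(k-1)}$ be standard Gaussian. Configurations are pairs $u=(w,v)\in T$ with $|w|\le1$ and $v\in\Sp$. We consider two cases.
\begin{description}
\item[(S)] $T=K\times\Sp$ with $K$ finite. The measure $\de v$ is uniform, and the \emph{label} of $u$ is $w$.
\item[(F)] $T$ is finite. The measure $\de v$ is counting measure, and the label of $u$ is $u$ itself.
\end{description}
Fix an integer $m\ge k$, and set $L=m^8$ and $\eta=L^{-2}$. A parameter $\theta=(t,a,p,\zeta)$ consists of $t\in[0,1]$ and sequences
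\[
0=a_0\le\dots\le a_L=1-t,\qquad 0=p_0\le\dots\le p_{L-1},\qquad 0<\zeta_1\le\dots\le\zeta_L=m\,.
\]
With independent standard normal $z_j\in\R^N$ and $h_j\in\R^n$, let
\begin{align}
H(u)=\sqrt n\,\Big\<w,\sqrt t\,G\{v\}+\sum_{j\le L}\sqrt{a_j-a_{j-1}}\,z_j\Big\>+\sqrt n\,\Big\<v,\sum_{j<L}\sqrt{p_j-p_{j-1}}\,h_j\Big\>\,.
\end{align}
The \emph{layers} are $\omega=(\omega_1,\dots,\omega_{2L})=(G,z_1,h_1,\dots,z_{L-1},h_{L-1},z_L)$. They carry weights $\mu_1=\zeta_1$ and $\mu_{2j}=\mu_{2j+1}=\zeta_j$. For a function $\alpha$ of the label, define
\begin{align}\label{eq:rec}
f_v=\max_{w:(w,v)\in T}\{H(u)+n\alpha(u)\},\quad X_{2L}=\frac1m\log\int e^{mf_v}\de v,\quad X_{\ell-1}=\frac1{\mu_\ell}\log\E_{\omega_\ell}e^{\mu_\ell X_\ell}\,.
\end{align}
For a law $\nu$ on labels, we restrict $T$ to the support of $\nu$ and set
\begin{align}\label{eq:Fnu}
F(\theta,\alpha)=\frac{X_0}n-\frac{m\,p_{L-1}}2\,,\qquad F^\nu(\theta)=\min_\alpha\{F(\theta,\alpha)-\nu(\alpha)\}\,.
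\end{align}

Under the \emph{Gibbs law} $P$, each $\omega_\ell$ is drawn in turn, with density $e^{\mu_\ell(X_\ell-X_{\ell-1})}$ relative to the Gaussian law. Then $v$ is drawn with density $e^{m(f_v-X_{2L})}$, and $w$ is the maximizer in $f_v$, which is almost surely unique. We write $P^\nu$ for the Gibbs law at a minimizing $\alpha$. For the \emph{inner} layers $2\le\ell<2L$, put
\begin{align}
\rho^\nu_\ell(\theta)=\frac{\mu_\ell}n\,\E_{P^\nu}(X_\ell-X_{\ell-1})\,.
\end{align}

Let $\Theta$ be the compact convex set of parameters for which $\zeta_1$ and all increments of $a$ and $p$ are at least $\eta$, and $p_{L-1}\le1/\eta$. We call $\nu$ \emph{$\eps$-regular} if $|\rho_\ell^{\nu'}(\theta)-\rho_\ell^\nu(\theta)|\le\eps$ for all laws $\nu'\le2\nu$, all $\theta\in\Theta$ and all inner $\ell$.

\begin{proposition}\label{pr:part}
Given $k$, $m$ and $\eps>0$, there are $c>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and all $N,T,\nu$. The labels can be partitioned into a set of $\nu$-mass at most $\eps$ and \emph{cells} $A$ of mass at least $c$, in such a way that every law $\nu'\le n\nu_A$ is $\eps$-regular.
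\end{proposition}

The \emph{standard weights} are $\zeta_j=jm/L$, and for them we write $F^\nu(t,a,p)$. Let $\mathcal U$ be the set of nondecreasing sequences in $[0,1]^{L-1}$. Functions act on sequences entrywise, and $(x|y)=\frac m{2L}\sum_{j=1}^{L-1}x_jy_j$.

\begin{proposition}\label{pr:HJ}
Let $\nu$ be $\eps$-regular. There are maps $r,s:\Theta\to\mathcal U$, which are $\frac12$-H\"older with constant $C_m$, such that along every Lipschitz path in $\Theta$ with standard weights, almost everywhere,
\begin{align}\label{eq:HJ}
\Big|\dot F^\nu+(s|\xi(r))\,\dot t+(s|\dot a)+(r|\dot p)\Big|\le\big(Cm^{-3}+C_m(\eps+n^{-1/4})\big)\|\dot\theta\|_\infty\,.
\end{align}
\end{proposition}

\subsection{Tensors and joint constraints}

In case (F), start from $W_0^\nu(a,p)=F^\nu(0,a,p)$, which involves Gaussian vectors only. Given an integer $J$, iterate
\begin{align}
W^\nu_{i+1}(a,p)=\min_{r\in\mathcal U}\ \max_{y\in(k-1)\mathcal U}\Big\{W_i^\nu\Big(a+\frac{\xi(r)}J,\,p+\frac yJ\Big)+\frac{(r|y)}J\Big\}\,.
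\end{align}

\begin{theorem}\label{th:tensor}
For every $k\ge2$ and $D,\delta>0$ there are $m,J,n_0$ with the following property. Let $n\ge n_0$, let $N$ be arbitrary, let $T$ be finite with at most $e^{Dn}$ distinct values of $v$, and let $b:T\to\R$. Then
\begin{align}
\Big|\,\E\max_{u\in T}\Big\{\frac{\<G,w\otimes v^{\otimes(k-1)}\>}{\sqrt n}+b(u)\Big\}-\sup_\nu\inf_{\nu'\le n\nu}\big\{\nu'(b)+W_J^{\nu'}(0,0)\big\}\Big|\le\delta\,.
\end{align}
\end{theorem}

When $N=O(n)$, every constraint set reduces to this case by passing to a net, since $\E\|G\|_{op}=O(\sqrt n)$. Taking $w=v$ and $b=\beta\<v,v_0\>^k$ covers maximum likelihood for tensor PCA under any constraint on the spike.

\subsection{Related work}

Several ingredients come from earlier papers.
\begin{itemize}
\item The free energy enriched by hierarchical fields, and the form of equation (\ref{eq:HJ}), are from \cite{Gue03,Mou21}. Choosing the path through a differential equation is the adaptive interpolation of \cite{BM19}. The min-max scheme follows \cite{ES84}.
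\item Formulas that optimize over martingales appear in \cite{Mou23} and in \cite{CHI26}. The latter is the closest work to ours, and it also passes through constrained models. In (\ref{eq:V}) the infimum is taken path by path.
\item The covariance estimate (\ref{eq:thermal}) below is the basic computation of stochastic localization \cite{Eld20}.
\end{itemize}
The main new step is Lemma \ref{lem:stab}. It applies displacement convexity \cite{McC97} separately on each region where a given $w$ is the maximizer. Because it keeps the exact maximum over $w$, its constants do not depend on $N$.

\appendix

\section{Regular laws: Proof of Proposition \ref{pr:part}}

\subsection{Identities for the recursion}\label{sec:ident}

In this subsection the weights of the inner layers are positive but need not be monotone. Let $\cF_\ell=\sigma(\omega_1,\dots,\omega_\ell)$. Each $X_\ell$ is convex in $\omega$, and Lipschitz with constant $\sqrt{n(1+p_{L-1})}$.

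\paragraph{Variational formula.} For a law $Q$ of $(\omega,u)$, let $D_\ell(Q)$ be the mean relative entropy of the conditional law of $\omega_\ell$ given $\cF_{\ell-1}$, with respect to the Gaussian law. Let $D_*(Q)$ be that of $v$ given $\omega$, with respect to $\de v$. We write $D_\ell(Q\|P)$ and $D_*(Q\|P)$ when the reference is the corresponding conditional law of $P$. Then
\begin{align}\label{eq:Dl}
D_\ell(Q)=D_\ell(Q\|P)+\mu_\ell\,\E_Q(X_\ell-X_{\ell-1})\,,
\end{align}
and similarly for $D_*$. Put $I(Q)=\E_QH-\sum_\ell D_\ell(Q)/\mu_\ell-D_*(Q)/m$. Summing (\ref{eq:Dl}) gives
\begin{align}\label{eq:deficit}
X_0-I(Q)-n\E_Q\alpha=\cD(Q):=\sum_\ell\frac{D_\ell(Q\|P)}{\mu_\ell}+\frac{D_*(Q\|P)}m+\E_Q[f_v-H-n\alpha]\,.
\end{align}
All terms of $\cD(Q)$ are nonnegative, and $\cD(P)=0$.

The function minimized in (\ref{eq:Fnu}) is convex, and coercive modulo constants. The gradient of $F$ in $\alpha$ is the law of the label under $P$. Hence the minimum is attained, the label has law $\nu$ under $P^\nu$, and
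\begin{align}
I^\nu:=\max\{I(Q):\text{the label has law }\nu\}=I(P^\nu)=nF^\nu+nm\,p_{L-1}/2\,.
\end{align}
In case (S), rotation invariance shows that under $P$ the vector $v$ is uniform and independent of $w$. So in both cases $\nu$ determines the law of $u$.

Suppose that the label has law $\nu$ under a Gibbs law $P$, and let $\nu'\le R\nu$. Let $P'=(\de\nu'/\de\nu)P$. Its relative entropy to $P$ is at most $\log R$, and the last term in (\ref{eq:deficit}) vanishes for $Q=P'$. Therefore
\begin{align}\label{eq:near}
I^{\nu'}\le X_0-n\nu'(\alpha)\le I(P')+\frac{\log R}{\min_\ell\mu_\ell}\le I^{\nu'}+\frac{\log R}{\min_\ell\mu_\ell}\,.
\end{align}

\paragraph{Derivatives.} The layer $z_L$ has weight $m$, so its average commutes with $\int\de v$. If it has positive variance, averaging it first replaces $f_v$ by a smooth convex function $\tilde f_v$. Differentiating (\ref{eq:rec}) with respect to a field gives, under $P$,
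\begin{align}\label{eq:hess}
\nabla X_{\ell-1}=\E[\nabla X_\ell|\cF_{\ell-1}],\qquad\nabla^2X_{\ell-1}=\E[\nabla^2X_\ell|\cF_{\ell-1}]+\mu_\ell\Cov(\nabla X_\ell|\cF_{\ell-1})\,,
\end{align}
and the same holds for the integral over $v$.

Let $y$ be the vector that layer $\ell$ multiplies in $H$. It is $w\otimes v^{\otimes(k-1)}$, $w$ or $v$. The derivative of $X_0$ in the variance of layer $\ell$ is $\frac12\E[\Delta X_\ell+\mu_\ell|\nabla X_\ell|^2]$. By (\ref{eq:hess}), this equals
\begin{align}\label{eq:var}
\frac12\E\big[\Delta\tilde f_v+m|\nabla\tilde f_v|^2\big]-\frac n2\sum_{i=\ell}^{2L-1}(\mu_{i+1}-\mu_i)\,\E\big|\E[y|\cF_i]\big|^2\,.
\end{align}
For the layers $h_j$ the first term is $nm/2$. For $G$ and for all the $z_j$ it takes a common value, because $|v|=1$. That value cancels, because $t+a_L=1$.

Write $\cG_j=\cF_{2j+1}$, $\bar w_j=\E[w|\cG_j]$ and $\bar v_j=\E[v|\cG_j]$. For standard weights we obtain
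\begin{align}\label{eq:der}
\partial_tF=-\frac m{2L}\sum_{j=1}^{L-1}\E\big|\E[w\otimes v^{\otimes(k-1)}|\cG_j]\big|^2,\quad\partial_{a_j}F=-\frac m{2L}\E|\bar w_j|^2,\quad\partial_{p_j}F=-\frac m{2L}\E|\bar v_j|^2\,.
\end{align}
In particular $F$ and $F^\nu$ are $2m$-Lipschitz in $(t,a,p)$ for the sup norm. By continuity this extends to vanishing variances.

\paragraph{Inside a layer.} Realize an inner layer, of variance $\sigma^2$, as the endpoint of a Brownian motion indexed by $\tau\in[0,1]$. Let $\bar y(\tau)$ and $\Gamma(\tau)$ be the conditional mean and covariance of $y$ at time $\tau$ under $P$. By Girsanov's theorem, the driving motion acquires the drift $\mu_\ell\sigma\sqrt n\,\bar y$. By It\^o's formula, for a $P$-Brownian motion $\widetilde B$,
\begin{align}\label{eq:ito}
X_\ell-X_{\ell-1}=\frac{n\mu_\ell\sigma^2}2\int_0^1|\bar y(\tau)|^2\de\tau+\sigma\sqrt n\int_0^1\<\bar y,\de\widetilde B\>\,.
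\end{align}
Also $\de\bar y=\sigma n^{-1/2}\nabla^2X\,\de\widetilde B$, where $X$ is the value of the recursion at time $\tau$. Convexity of $f_v$ and (\ref{eq:hess}) give $\nabla^2X\succeq n\eta\,\Gamma(\tau)$ on $\Theta$. Since $|\bar y|\le1$, it follows that on $\Theta$
\begin{align}\label{eq:thermal}
\int_0^1\E|\Gamma(\tau)|^2\,\de\tau\le\frac1{n\eta^3}\,.
\end{align}

\subsection{Stability}

Fix $\theta\in\Theta$ and an inner layer $\ell$. For $|\delta|\le1/(2m)$, let $I^\nu(\delta)$ be the value of $I^\nu$ when $1/\mu_\ell$ is replaced by $1/\mu_\ell+\delta$.

\begin{lemma}\label{lem:stab}
For every $\nu$, we have $0\le I^\nu(\delta)-I^\nu(0)+\delta n\rho^\nu_\ell\le C_m\,n\delta^2$.
\end{lemma}

\begin{proof}
Let $P=P^\nu$, with minimizer $\alpha$. Let $Q$ and $\alpha'$ be the corresponding objects for the modified weights. The modified functional is $I-\delta D_\ell$, and $D_\ell(P)=n\rho_\ell^\nu$. This gives the lower bound, and also
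\begin{align}\label{eq:Idelta}
I^\nu(\delta)=I^\nu(0)-\cD(Q)-\delta D_\ell(Q)\,.
\end{align}

With respect to $\de\omega\,\de v$, the density of $(\omega,v)$ under $P$ is $e^{-U(\omega)+mf_v(\omega)}$, where
\[
U(\omega)=\frac{|\omega|^2}2+\sum_{i=1}^{2L}(\mu_{i+1}-\mu_i)X_i(\omega)+{\rm const}\,.
\]
The unmodified weights are nondecreasing, so $U$ is $1$-strongly convex. For any law $Q'$ under which $(\omega,v)$ has a density $q'$, put
\[
\mathcal A(Q')={\rm KL}(Q'_{\omega,v}\|P_{\omega,v})+m\,\E_{Q'}[f_v-H-n\alpha]=\E_{Q'}\big[\log q'+U-mH-mn\alpha\big]\,.
\]
Then $\mathcal A\ge0$ and $\mathcal A(P)=0$. Since $\mu_i\le m$, the chain rule for entropy gives $\mathcal A(Q)\le m\cD(Q)$.

Suppose that under $Q'$ the pair $u$ has the same law as under $P$, and that $w$ is a function of $(\omega,v)$. Write $q'_u$ for the conditional density of $\omega$ given $u$. Then
\begin{align}\label{eq:split}
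\mathcal A(Q')=\E_u\int q_u'(\omega)\big[\log q'_u(\omega)+U(\omega)-mH(\omega,u)\big]\de\omega+c_0\,,
\end{align}
where $c_0$ does not depend on $Q'$. This applies to $P$ and to $Q$.

Now let $Q'_u$ be the midpoint of the $W_2$-geodesic from $P_u$ to $Q_u$. It is absolutely continuous. The set of $(\omega,\alpha)$ for which $w$ attains the maximum in $f_v$ is defined by linear inequalities. Hence, under $Q'$, the vector $w$ is the maximizer for $(\alpha+\alpha')/2$. Ties have Lebesgue measure zero, so $w$ is a function of $(\omega,v)$, and (\ref{eq:split}) applies to $Q'$ as well.

Since $H$ is linear in $\omega$, the integral in (\ref{eq:split}) is $1$-strongly convex along $W_2$-geodesics \cite{McC97}. Thus
\[
0\le\mathcal A(Q')\le\frac12\mathcal A(Q)-\frac18\,\E_uW_2^2(P_u,Q_u)\,,
\]
and so $\E_uW_2^2(P_u,Q_u)\le4m\cD(Q)$. The function $X_\ell-X_{\ell-1}$ is $C_m\sqrt n$-Lipschitz, so (\ref{eq:Dl}) yields
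\[
|D_\ell(Q)-D_\ell(P)|\le m\cD(Q)+C_m\sqrt{n\cD(Q)}\,.
\]
Insert this in (\ref{eq:Idelta}), use $m|\delta|\le1/2$, and maximize over $\cD(Q)\ge0$.
\end{proof}

Define $\varphi^\nu_{\ell,\theta}(u)=\frac{\mu_\ell}n\E_{P^\nu}[X_\ell-X_{\ell-1}\,|\,u]$. It depends only on the label, and $\nu(|\varphi^\nu_{\ell,\theta}|)\le C_m$ by (\ref{eq:ito}).

\begin{lemma}\label{lem:lin}
For $\theta,\theta'\in\Theta$ and $\nu'\le R\nu$ with $2\le R\le e^n$,
\begin{align}
|\rho_\ell^\nu(\theta)-\rho_\ell^\nu(\theta')|&\le C_m\|\theta-\theta'\|_\infty^{1/2}\,,\label{eq:holder}\\
|\rho_\ell^{\nu'}(\theta)-\nu'(\varphi^\nu_{\ell,\theta})|&\le C_m\sqrt{(\log R)/n}\,.\label{eq:lin}
\end{align}
\end{lemma}

\begin{proof}
The function $I^\nu(\delta)/n$ is $C_m$-Lipschitz in $\theta$. For the variances this follows from (\ref{eq:var}). For the weights it follows from $\partial X_0/\partial\mu_i=D_i(P)/\mu_i^2\le C_mn$. By Lemma \ref{lem:stab}, the left side of (\ref{eq:holder}) is therefore at most $C_m(\delta+\|\theta-\theta'\|_\infty/\delta)$. Optimizing over $\delta$ proves (\ref{eq:holder}).

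Let $P'=(\de\nu'/\de\nu)P^\nu$. By (\ref{eq:near}),
\[
I^{\nu'}(\delta)\ge I(P')-\delta D_\ell(P')\ge I^{\nu'}(0)-\delta D_\ell(P')-C_m\log R\,.
\]
Compare this with Lemma \ref{lem:stab} for $\nu'$, at $\delta=\pm(2m)^{-1}\sqrt{(\log R)/n}$. We get $|D_\ell(P')-n\rho_\ell^{\nu'}|\le C_m\sqrt{n\log R}$. Finally, (\ref{eq:Dl}) gives $|D_\ell(P')-n\nu'(\varphi^\nu_{\ell,\theta})|\le\log R$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pr:part}]
By (\ref{eq:holder}), there is a finite net of $\Theta$, depending only on $k,m,\eps$, such that moving to the nearest net point changes every $\rho_\ell^{\nu'}$ by at most $\eps/4$. Consider the functions $\varphi^\nu_{\ell,\theta}$ with $\theta$ in this net. By Markov's inequality, outside a set of mass $\eps/2$ they are all bounded by a constant depending only on $k,m,\eps$.

Partition the remaining labels into boundedly many sets, on each of which every one of these functions varies by at most $\eps/4$. Discard the sets of mass less than $c$. For $c$ small enough their total mass is at most $\eps/2$.

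Let $A$ be a remaining set, and let $\nu',\nu''\le2n\nu_A\le(2n/c)\nu$. By (\ref{eq:lin}), for large $n$ we have $|\rho_\ell^{\nu'}-\rho_\ell^{\nu''}|\le\eps/2$ on the net. Hence the difference is at most $\eps$ on $\Theta$.
\end{proof}

\section{The differential equation: Proof of Proposition \ref{pr:HJ}}

We work under $P^\nu$. Given $u$, the density of $\omega$ is proportional to $e^{-U+mH}$ restricted to a polyhedron. It is therefore $1$-strongly log-concave. The Brascamp--Lieb inequality \cite{BL76} gives ${\rm Var}(X_\ell-X_{\ell-1}|u)\le C_mn$.

Write $\nu=(\nu'+\nu'')/2$, where $\nu'$ is carried by the labels at which $\varphi=\varphi^\nu_{\ell,\theta}$ is at least its median, and $\nu''$ by those at which it is at most its median. By (\ref{eq:lin}) and regularity,
\[
\nu(|\varphi-{\rm med}\,\varphi|)=\tfrac12\big(\nu'(\varphi)-\nu''(\varphi)\big)\le\eps+C_mn^{-1/2}\,.
\]
Together with (\ref{eq:ito}), these two bounds show that for every $\theta\in\Theta$ and every inner layer,
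\begin{align}\label{eq:conc}
\E\Big|\int_0^1|\bar y(\tau)|^2\de\tau-\E\int_0^1|\bar y(\tau)|^2\de\tau\Big|\le C_m(\eps+n^{-1/2})\,.
\end{align}

Define $r_j$ and $s_j$ as $\E\int_0^1|\bar y|^2\de\tau$ for the layers $h_j$ and $z_j$ respectively. By (\ref{eq:ito}), each equals $2\rho_\ell^\nu/(\mu_\ell\sigma)^2$. So they are H\"older continuous by (\ref{eq:holder}). The martingale property gives
\[
\E|\bar v_{j-1}|^2\le r_j\le\E|\bar v_j|^2,\qquad\E|\bar w_{j-1}|^2\le s_j\le\E|\bar w_j|^2\,.
\]
Hence $r,s\in\mathcal U$, and both $\sum_j|r_j-\E|\bar v_j|^2|$ and $\sum_j|s_j-\E|\bar w_j|^2|$ are at most $1$. This accounts for the derivatives in $a$ and $p$ in (\ref{eq:der}), with error at most $m/L$.

For the derivative in $t$, let $u,u'$ be conditionally independent copies given $\cG_j$. The $j$-th term of the sum in (\ref{eq:der}) is $\E\<w,w'\>\xi(\<v,v'\>)$. Put $d_j=\E|\bar v_j-\bar v_{j-1}|^2$, so that $\sum_j d_j\le1$. Put $\Gamma_j=\Cov(v|\cG_j)$.

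Let $j\le L-2$. For $\tau$ in the layer $h_{j+1}$, we have $\Gamma_j=\E[\Gamma(\tau)|\cG_j]+\Cov(\bar y(\tau)|\cG_j)$. By (\ref{eq:thermal}), this gives $\E|\Gamma_j|\le C_mn^{-1/2}+d_{j+1}$. Moreover,
\[
\E\big(\<v,v'\>-|\bar v_j|^2\big)^2=\E\big[|\Gamma_j|^2+2\<\bar v_j,\Gamma_j\bar v_j\>\big]\le3\,\E|\Gamma_j|\,.
\]
For $\tau$ in the layer $h_j$, we have $\E\big||\bar v_j|^2-|\bar y(\tau)|^2\big|\le2\sqrt{d_j}$. Combining these with (\ref{eq:conc}),
\[
\E|\<v,v'\>-r_j|\le2\sqrt{d_j}+2\sqrt{d_{j+1}}+C_m(\eps+n^{-1/4})\,.
\]
Sum over $j$, using $\sum_j\sqrt{d_j}\le\sqrt L$ and the trivial bound for $j=L-1$. Since $\E\<w,w'\>=\E|\bar w_j|^2$, we obtain
\[
|\partial_tF+(s|\xi(r))|\le Cm/\sqrt L+C_m(\eps+n^{-1/4})\,,
\]
where $m/\sqrt L=m^{-3}$.

Finally, $F^\nu$ is Lipschitz. At each $\theta$ it is touched from above by the $C^1$ function $F(\cdot,\alpha)-\nu(\alpha)$, where $\alpha$ is a minimizer at $\theta$. So its derivative along the path is almost everywhere the one given by (\ref{eq:der}). \qed

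\section{Constrained PCA: Proof of Theorem \ref{th:main}}\label{app:main}

Here $k=2$ and we are in case (S). We write $x\lessapprox y$ if $x\le y+C(\log m)/m+o(1)$, and $x\approx y$ if both $x\lessapprox y$ and $y\lessapprox x$. The term $o(1)$ tends to zero when $n\to\infty$ and then $\eps\to0$, at fixed $m$, uniformly in everything else. It suffices to show $\OPT_n(f)/\sqrt n\approx\V_n(f)/\sqrt n$.

\subsection{The functional $\cE$}

For nondecreasing $\gamma:[0,1]\to[0,m]$, put $\chi(t)=\int_t^1\gamma$ and
\[
S(\gamma)=\frac12\int_0^1\Big(\frac1{\chi(t)}-\frac1{m(1-t)}\Big)\de t\,,\qquad\cE_m(s)=\inf_\gamma\Big\{\frac12\int_0^1\gamma s+S(\gamma)\Big\}\,.
\]
The functional $S$ is convex and nonincreasing in $\gamma$.

\begin{lemma}\label{lem:E}
If $s(1)\le1$, then $\cE(s)\le\cE_m(s)+C(\log m)/m$. If $s\ge0$ is nondecreasing, then $\cE_m(s)\le\cE(s)$. Consequently, on nondecreasing functions $[0,1]\to[0,1]$, the functional $\cE$ is uniformly continuous for the $L^1$ distance.
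\end{lemma}

\begin{proof}
Since $\chi\le m(1-t)$, we have $\frac1{\chi+c}-\frac1{m(1-t)+c}\le\frac1\chi-\frac1{m(1-t)}$. Taking $c=1/m$ in (\ref{eq:E}) proves the first claim.

For the second, let $(c,\gamma_0)$ be admissible in (\ref{eq:E}), and put $\chi_0=c+\int_t^1\gamma_0$. The function $\chi=\min\{\chi_0,m(1-t)\}$ is concave, and $\gamma=-\chi'$ takes values in $[0,m]$. We have $S(\gamma)\le\frac12\int1/\chi_0$. Give the measure $\de s$ an atom $s(0)$ at $0$. Then $\int\gamma s=\int\chi\,\de s\le\int\chi_0\,\de s=c\,s(1)+\int\gamma_0s$.

The last claim follows because $\cE_m$ is $(m/2)$-Lipschitz in $L^1$ and $m$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:round}
Let $\sigma:[0,1]\to[0,1]$ be nondecreasing. Consider a strategy with profile $s$, and let $\bar s_j$ and $\bar\sigma_j$ be the averages of $s$ and $\sigma$ over $[\frac{j-1}L,\frac jL]$. If $\E|\bar s_j-\bar\sigma_j|=o(1)$ for all $j<L$, then
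\[
n^{-1/2}\,\E[\<w,B_1\>-f^*(w)]+\cE(\sigma)\lessapprox n^{-1/2}\,\V_n(f)\,.
\]
\end{lemma}

\begin{proof}
Choose $\delta=o(1)$ such that, with probability $1-o(1)$, we have $\bar s_j\ge\bar\sigma_j-\delta$ for all $j<L$. Define a new forecast on $[\frac jL,\frac{j+1}L)$. If $j\ge1$ and $\bar\sigma_j>\delta$, it is the average of $M$ over the preceding interval. Otherwise it is zero.

The profile is concave in the forecast. So with probability $1-o(1)$ the new profile dominates the step function $\sigma^*$ with values $(\bar\sigma_j-\delta)_+$, where $\bar\sigma_0=0$ and $\sigma^*(1)=\sigma^*(1-)$. This function is nondecreasing, and $\|\sigma^*-\sigma\|_1\le\delta+2/L$. By Lemma \ref{lem:E}, $\cE(\sigma^*)\approx\cE(\sigma)$. On the remaining event we use $\cE_+\ge0$.
\end{proof}

\subsection{The spherical part}

For $q\in\mathcal U$, let $\gamma_q$ equal $jm/L$ on $(q_{j-1},q_j]$, with $q_0=0$ and $q_L=1$. At $t=0$ the variables $w$ and $v$ decouple:
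\begin{align}
F^\nu(0,a,p)=\Psi^\nu(\gamma_a)+\Sigma_n(p)\,.
\end{align}
Here $\Sigma_n$ is the contribution of the layers $h_j$, including the term $-mp_{L-1}/2$. For any positive step function $\gamma$, we define $\Psi^\nu(\gamma)=\min_\alpha\{\Phi(0,0)/n-\nu(\alpha)\}$, where
\begin{align}\label{eq:pde}
\partial_\tau\Phi+\tfrac12\big(\Delta\Phi+\gamma|\nabla\Phi|^2\big)=0\,,\qquad\Phi(1,x)=\max_w\{\sqrt n\<w,x\>+n\alpha(w)\}\,.
\end{align}
By (\ref{eq:ito}), the derivative of $\Phi(0,0)/n$ in the value of $\gamma$ on an interval is the integral of $\frac12\E|\bar y|^2$ over that interval. Hence $\Psi^\nu$ is $\frac12$-Lipschitz in $L^1$.

If $q_{L-1}<1$, write $S(q)=S(\gamma_q)$ and $\pi(q)_j=\int_0^{q_j}\chi^{-2}$.

\begin{lemma}\label{lem:sphere}
The function $S(q)$ is convex in $q$. Uniformly on bounded sets, $\Sigma_n(p)$ converges to the concave function $\Sigma(p)=\min_q\{S(q)-(p|q)\}$. For $p=\pi(q)$, the minimum is attained at $q$.
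\end{lemma}

\begin{proof}
This is a form of the classical computation in \cite{CS92,Tal06}. The numbers $\chi_j=\chi(q_j)$ are affine in $q$. With $c_j=1/\zeta_j-1/\zeta_{j+1}$,
\[
2S(q)=\frac{\log\chi_0}{\zeta_1}-\sum_{j=1}^{L-1}c_j\log\chi_j-\frac{\log m}m\,,\qquad\frac{\chi_0}{\zeta_1}=1+\sum_{j=1}^{L-1}c_j\chi_j\,.
\]
We have $\chi_j\le\chi_0$ and $\sum c_j\le1/\zeta_1$. Along any line, Cauchy--Schwarz then gives $(\dot\chi_0/\chi_0)^2\le\zeta_1\sum c_j(\dot\chi_j/\chi_j)^2$. Thus $S$ is convex. Direct differentiation gives $\de S=(\pi(q)|\de q)$. It remains to show that each $p$ equals $\pi(q)$ for some $q$, and that $\Sigma_n(p)\to S(q)-(p|q)$. Uniformity then follows from the Lipschitz bound.

Put $\bar p=p_{L-1}$. Let $b:[0,\bar p]\to(0,\infty)$ have slope $\zeta_j$ on $(p_{j-1},p_j)$, and put $\bar b=b(\bar p)$. By continuity we can choose $b(0)$ so that $\int_0^{\bar p}b^{-2}+1/(m\bar b)=1$. Set $q(x)=\int_0^xb^{-2}$ and $q_j=q(p_j)$. Then $\chi(q(x))=1/b(x)$, so $p=\pi(q)$.

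By Laplace's method, uniformly for bounded $|h|^2/n$,
\[
\frac1{nm}\log\int e^{m\sqrt n\<h,v\>}\de v=\min_{x>0}\Big\{\frac{|h|^2}{2nx}+\frac x2-\frac{1+\log(mx)}{2m}\Big\}+o(1)\,.
\]
The left side is at most $|h|/\sqrt n$. So the choice $x=\bar b$ gives a quadratic upper bound for all $h$, up to $o(1)$. For this quadratic the recursion consists of Gaussian integrals, and it yields
\begin{align}\label{eq:gauss}
\limsup_n\Sigma_n(p)\le\frac12\Big\{\int_0^{\bar p}\frac1b+\bar b-\frac{1+\log(m\bar b)}m-m\bar p\Big\}\,.
\end{align}
Under the corresponding tilted law, $h/b$ is a martingale with increments $\de\widetilde B/b$. Hence $|h|^2/n\to\bar b^2q_{L-1}$, and at this value $x=\bar b$ is the minimizer. Using this law in the variational formula of Section \ref{sec:ident} shows that the right side of (\ref{eq:gauss}) is also a lower bound for $\liminf\Sigma_n(p)$.

Finally, $\int1/b-\log(m\bar b)/m=2S(q)$. On $(q_{j-1},q_j)$ we have $\chi+\zeta_jq=m-\frac mL\sum_{i=j}^{L-1}q_i$. Therefore
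\[
\bar b-\frac1m=\bar b\,q_{L-1}=\int_0^{\bar p}\Big(b'q+\frac1b\Big)=m\bar p-2(p|q)\,.\qedhere
\]
\end{proof}

\subsection{The value for a regular law}

\begin{lemma}\label{lem:parisi}
If $\nu$ is $\eps$-regular, then $F^\nu(1,0,0)\approx\inf_q\{\Psi^\nu(\gamma_q)+S(q)\}$.
\end{lemma}

\begin{proof}
Start at $t_1=1-1/L$ with $a_j=p_j=j\eta$. This point lies in $\Theta$, and $F^\nu$ there is within $2m/L$ of $F^\nu(1,0,0)$. We solve two differential equations backward to $t=0$. Their right sides are continuous and their Euler polygons stay in $\Theta$, so solutions exist by Peano's theorem. A bar denotes an average over $t\in[0,t_1]$.

\emph{Upper bound.} Fix $q$, and take $\dot a=-q$ and $\dot p=-s(\theta)$. Up to the error in (\ref{eq:HJ}), $\dot F^\nu=(s|q)$. By Lemma \ref{lem:sphere},
\[
F^\nu(1,0,0)\approx\Psi^\nu(\gamma_q)+\Sigma(\bar s)+(\bar s|q)\le\Psi^\nu(\gamma_q)+S(q)\,.
\]

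\emph{Lower bound.} Let $r^*=\min\{r(\theta),1-m^{-2}\}$ and $y=\pi(r^*)$. The sequence $y$ is nondecreasing, with $0\le y\le m^2$. Take $\dot a=-r(\theta)$ and $\dot p=-y$. Then $\dot F^\nu=(r|y)$, with error $C/m+o(1)$. Using $r\ge r^*$, concavity of $\Sigma$ and convexity of $S$,
\[
\Sigma(\bar y)+\overline{(r|y)}\ \ge\ \overline{\Sigma(y)+(r^*|y)}\ =\ \overline{S(r^*)}\ \ge\ S(q)\,,\qquad q:=\overline{r^*}\,.
\]
Since $\|a(0)-q\|_\infty\le Cm^{-2}$, we conclude that $\Psi^\nu(\gamma_q)+S(q)\lessapprox F^\nu(1,0,0)$.
\end{proof}

\subsection{Conclusion}

We use an observation of Schechtman \cite{Sch89}. For unit vectors $v,v'$, the vectors $G(v+v')$ and $G(v-v')$ are independent, and $f(Gv)-f(Gv')$ is odd in the second one. So for any $1$-Lipschitz $f$, this difference is subgaussian with variance proxy $|v-v'|^2$. By chaining, for $0<d\le2$,
\begin{align}\label{eq:mod}
\E\sup_{|v-v'|\le d}|f(Gv)-f(Gv')|\le Cd\sqrt{n\log(4/d)}\,.
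\end{align}

For a finite set $K$ in the domain of $f^*$, put $f_K(x)=\max_{w\in K}\{\<w,x\>-f^*(w)\}$ and $\alpha_0=-f^*/\sqrt n$. Then $\OPT_n(f)=\sup_K\OPT_n(f_K)$, and
\begin{align}\label{eq:soft}
F(1,0,0,\alpha_0)\approx\OPT_n(f_K)/\sqrt n\,.
\end{align}
Indeed, by Gaussian concentration the left side exceeds the right by at most $\zeta_1/2$. For the converse, integrate over a cap of radius $1/m$ around the maximizer, which has measure at least $(3m)^{-n}$, and use (\ref{eq:mod}).

\paragraph{Every strategy gives a lower bound.} Fix a strategy, and let $K$ be the range of $w$. Let $Z$ be the expression inside the expectation in (\ref{eq:V}), minus $\OPT_n(f)$, divided by $\sqrt n$. Then
\begin{align}\label{eq:crude}
Z\le n^{-1/2}\big(f(B_1)-\E f(B_1)\big)+\cE(s)_+\,,\qquad\cE(s)_+\le1\,.
\end{align}
Let $\Omega=\{\cE(s)\ge0\}$. By (\ref{eq:crude}), the complement of $\Omega$ contributes at most $o(1)$ to $\E Z$. So does any event of probability at most $\eps$. We may therefore assume $\mathbb P(\Omega)\ge\eps$.

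Apply Proposition \ref{pr:part} to the law $\nu$ of $w$ given $\Omega$. It suffices to show that $\E[Z|\Omega_A]\lessapprox0$ for each cell $A$, where $\Omega_A=\Omega\cap\{w\in A\}$. Note that $\mathbb P(\Omega_A)\ge c\eps$.

Let $q$ nearly attain the infimum in Lemma \ref{lem:parisi} for $\nu_A$. Let $\gamma=\gamma_q$, and let $\Phi$ solve (\ref{eq:pde}) with the minimizing $\alpha$. Apply It\^o's formula to $\Phi$ along $B_\tau+\sqrt n\int_0^\tau\gamma M$. The drift is
\[
\gamma\big(\sqrt n\<\nabla\Phi,M\>-\tfrac12|\nabla\Phi|^2\big)\le\tfrac n2\gamma|M|^2\,.
\]
Hence, on $\Omega_A$,
\[
\sqrt n\<w,B_1\>+n\alpha(w)+\frac n2\int_0^1\gamma s\le\Phi(0,0)+\int_0^1\<\nabla\Phi,\de B\>\,.
\]
The stochastic integral has second moment at most $n$, so its mean given $\Omega_A$ is at most $\sqrt{n/(c\eps)}$. By Lemma \ref{lem:E}, on every path $\cE(s)\le\frac12\int\gamma s+S(q)+C(\log m)/m$. Therefore
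\[
\E[Z|\Omega_A]+\frac{\OPT_n(f)}{\sqrt n}\lessapprox\nu_A(\alpha_0)+\Psi^{\nu_A}(\gamma)+S(q)\lessapprox\nu_A(\alpha_0)+F^{\nu_A}(1,0,0)\le F(1,0,0,\alpha_0)\,.
\]
By (\ref{eq:soft}), this proves $\V_n(f)/\sqrt n\lessapprox\OPT_n(f)/\sqrt n$.

\paragraph{Construction of a strategy.} Fix $K$. Apply Proposition \ref{pr:part} to the law of the label under the Gibbs law at $(1,0,0,\alpha_0)$. Let $\nu$ be this law conditioned on one cell. By (\ref{eq:near}) and (\ref{eq:soft}),
\[
\OPT_n(f_K)/\sqrt n\lessapprox\nu(\alpha_0)+F^\nu(1,0,0)\,.
\]

Let $\mathcal C$ be the set of nondecreasing $\gamma\ge\eta$ that are constant on each interval $(\frac{j-1}L,\frac jL]$ and equal $m$ on the last one. Let $\gamma^*$ minimize $\Psi^\nu+S$ over $\mathcal C$. Rounding its values up to multiples of $m/L$ produces some $\gamma_q$. This does not increase $S$, and it changes $\Psi^\nu$ by at most $m/L$. So Lemma \ref{lem:parisi} gives
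\begin{align}\label{eq:ub1}
\OPT_n(f_K)/\sqrt n\lessapprox\nu(\alpha_0)+\Psi^\nu(\gamma^*)+S(\gamma^*)\,.
\end{align}

Consider $P^\nu$ at $t=0$, $a_j=j/L$, $p_j=j\eta$, with weights given by the values of $\gamma^*$. This parameter lies in $\Theta$. Concatenate the layers $z_j$ into a path $x_\tau$, $\tau\in[0,1]$. Put $M_\tau=\E[w\,|\,x_{[0,\tau]}]$ and $\sigma(\tau)=\E|M_\tau|^2$. Then $B_\tau=x_\tau-\sqrt n\int_0^\tau\gamma^*M$ is a Brownian motion, and $(B,M,w)$ is a strategy. By the variational formula,
\begin{align}\label{eq:ub2}
\Psi^\nu(\gamma^*)=\frac{\E\<w,x_1\>}{\sqrt n}-\frac12\int\gamma^*\sigma=\frac{\E\<w,B_1\>}{\sqrt n}+\frac12\int\gamma^*\sigma\,.
\end{align}

Freezing $\alpha$ gives a smooth majorant of $\Psi^\nu$ that touches it at $\gamma^*$ and has gradient $\sigma/2$ there. Since $S$ is convex, $\gamma^*$ therefore minimizes $\frac12\int\gamma\sigma+S(\gamma)$ over $\mathcal C$. Every nondecreasing $\gamma\le m$ is dominated by an element of $\mathcal C$ at $L^1$ distance at most $2m/L$. Hence, by Lemma \ref{lem:E},
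\begin{align}\label{eq:ub3}
\frac12\int\gamma^*\sigma+S(\gamma^*)\le\cE_m(\sigma)+\frac mL\le\cE(\sigma)+\frac mL\,.
\end{align}

The profile of the strategy is $s(\tau)=|M_\tau|^2+2\<w-M_\tau,M_\tau\>$. The averages of the first term over inner layers concentrate, by (\ref{eq:conc}). The second term has mean square at most $4\,\E|\Gamma(\tau)|$, so its averages tend to zero by (\ref{eq:thermal}). Thus Lemma \ref{lem:round} applies. Together with (\ref{eq:ub1})--(\ref{eq:ub3}), it gives $\OPT_n(f_K)/\sqrt n\lessapprox\V_n(f)/\sqrt n$, uniformly in $K$. \qed

\section{Smooth norms: Proof of Theorem \ref{th:smooth}}

Let $Y_t=\E[\nabla f(B_1)|B_t]$, so that $\E|Y_t|^2=s_f(t)$.

For the upper bound, fix $(c,\gamma)$ and a strategy. Projecting $M$ on the unit ball can only increase the profile, so assume $|M|\le1$. By (\ref{eq:crude}), the complement of $\Omega=\{\cE(s)\ge0\}$ contributes at most $1$ to $\V_n(f)-\E f(g)$. On $\Omega$, put $z=cw+\int\gamma M$. We have
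\[
\<w,B_1+\sqrt nz\>-f^*(w)\le f(B_1+\sqrt nz)\le f(B_1)+\sqrt n\<Y_1,z\>+\frac{\kappa n}2|z|^2\,.
\]
Use $(c,\gamma)$ in (\ref{eq:E}) and complete the squares in $w$ and $M_t$. The payoff in (\ref{eq:V}) is then at most
\[
f(B_1)+\frac{\sqrt n}2\Big\{c|Y_1|^2+\int\gamma|Y_t|^2+\int\frac1{c+\int_t^1\gamma}\Big\}+\sqrt n\int\gamma\<Y_1-Y_t,M_t\>+\frac{\kappa n}2|z|^2\,.
\]
The Gaussian Poincar\'e inequality, applied conditionally on the past at time $t$, gives $\E|\<Y_1-Y_t,M_t\>|\le\kappa$. The expression in braces is nonnegative, and its mean is the one in (\ref{eq:E}) for $s_f$. By the proof of Lemma \ref{lem:E}, we can choose $(c,\gamma)$ optimal for $s_f$ up to $C(\log m)/m$, with $|z|\le c+\int\gamma\le m+1$. Letting $\kappa\sqrt n\to0$ and then $m\to\infty$ gives $\V_n(f)\le\E f(g)+\sqrt n\,(\cE(s_f)+o(1))$.

For the lower bound, take $w=Y_1$ and $M_t=Y_t$. Then $\<w,B_1\>-f^*(w)=f(B_1)$. The profile $s(t)$ has mean $s_f(t)$, and variance $O(\kappa^2)$ by the Poincar\'e inequality. To make $w$ finitely valued, replace it by $\nabla f$ at a fine quantization of $B_1$. This changes these quantities arbitrarily little. Lemma \ref{lem:round} gives the matching bound on $\V_n(f)$, and Theorem \ref{th:main} completes the proof. \qed

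\section{PSD constraint: Proof of Theorem \ref{th:psd}}

Let $\Pi$ be the projection of $\R^{n\times n}$ onto the PSD cone, and let $f(x)=|\Pi x|$. Write $\varrho=\<v,v_0\>$. The vector $\widehat v$ maximizes $f(Gv+\lambda n^{3/4}\varrho\,v_0v_0^{\sf T})$ over the sphere. By symmetry, $D:=\E|\Pi g|^2=n(n+1)/4$. By (\ref{eq:mod}), $f(Gv)=n/2+O_P(\sqrt n)$ uniformly in $v$.

\paragraph{The signal.} A net argument shows that, with high probability, all the matrices $Gv$ have operator norm $O(\sqrt n)$. Add $xv_0v_0^{\sf T}$ to the symmetric part of $Gv$. By interlacing and Weyl's inequality, the sum of squares of its positive eigenvalues changes by $x_+^2+O(|x|\sqrt n+n)$. Hence, uniformly in $v$,
\begin{align}\label{eq:signal}
f(Gv+\lambda n^{3/4}\varrho\,v_0v_0^{\sf T})=f(Gv)+\lambda^2\varrho_+^2\sqrt n+o_P(\sqrt n)\,.
\end{align}

\paragraph{The noise.} Let $\tilde f=(f^2+n^{6/5})^{1/2}$. It is convex and $1$-Lipschitz, and its gradient $\Pi x/\tilde f(x)$ is Lipschitz with constant $\kappa=n^{-3/5}$. Moreover $\tilde f(Gv)-f(Gv)=O_P(n^{1/5})$ uniformly in $v$.

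The function $\psi(t)=\E\<\Pi g,\Pi g_t\>$ is a power series with nonnegative coefficients, so it is convex on $[0,1]$. Since $0\preceq\nabla\Pi\preceq{\rm I}$,
\[
\psi'(1)=\E|\nabla\Pi|^2\le\E\,{\rm Tr}\,\nabla\Pi=\E\<g,\Pi g\>=D=\psi(1)\,.
\]
Thus $\psi(t)\ge Dt$. As $\nabla\tilde f(g)-\Pi g/\sqrt D\to0$ in $L^2$, we get $s_{\tilde f}(t)\ge t-o(1)$.

Fix $\varrho\in(-1,1)$, put $\varsigma=\sqrt{1-\varrho^2}$, and condition on $g=Gv_0$. Apply Theorem \ref{th:smooth} in $v_0^\perp$ to the function $x\mapsto\tilde f(\varrho g+\varsigma x)/\varsigma$. Its profile $s_g(t)$ is at most $1$ and is $2\kappa$-Lipschitz in $g$. Its mean is $s_{\tilde f}(\varrho^2+\varsigma^2t)\ge t-o(1)$. The functional $\cE$ is monotone, continuous by Lemma \ref{lem:E}, and equal to $1$ both at $s(t)=t$ and at $s\equiv1$. Hence $\cE(s_g)\to1$ in probability. With Gaussian concentration, this gives
\[
\max_{\<v,v_0\>=\varrho}f(Gv)=\frac n2+\sqrt{n(1-\varrho^2)}+o_P(\sqrt n)\,.
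\]
By (\ref{eq:mod}), this holds uniformly in $\varrho\in[-1,1]$.

Combining with (\ref{eq:signal}), the overlap $\<\widehat v,v_0\>$ converges to the unique maximizer of $\lambda^2\varrho_+^2+\sqrt{1-\varrho^2}$. This maximizer is $(1-1/(4\lambda^4))_+^{1/2}$. \qed

\section{Tensors: Proof of Theorem \ref{th:tensor}}

We use the symbol $\approx$ of Appendix \ref{app:main}, and now let $J\to\infty$ after $\eps\to0$. Let $\nu$ be $\eps$-regular. With $t_1=1-1/L$ and $e_j=j\eta$, put
\[
U_i(a,p)=F^\nu(t_1i/J,\ e+t_1a,\ e+t_1p)\qquad\text{for }\ a\in(1-i/J)\,\mathcal U,\quad p\in(k-1)(1-i/J)\,\mathcal U\,.
\]
All these parameters lie in $\Theta$. Let $r^0,s^0$ be the values of $r,s$ at the parameter defining $U_{i+1}(a,p)$. By Proposition \ref{pr:HJ} and H\"older continuity,
\[
J\Big\{U_i\Big(a+\frac{\xi(r)}J,p+\frac yJ\Big)+\frac{(r|y)}J-U_{i+1}(a,p)\Big\}\approx\big(s^0\,\big|\,\xi(r^0)-\xi(r)\big)+(r-r^0|y)\,.
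\]
The right side vanishes for all $y$ when $r=r^0$. For any $r$, it vanishes at $y=s^0\sum_{l=0}^{k-2}r^l(r^0)^{k-2-l}$, which belongs to $(k-1)\mathcal U$. So its min-max is zero. Since $U_0\approx W_0^\nu$, induction on $i$ gives
\[
W^\nu_J(0,0)\approx U_J(0,0)\approx F^\nu(1,0,0)\,.
\]

The expected maximum in the theorem is within $D/m+\zeta_1/2$ of $F_*=F(1,0,0,b)$. For large $n$, Proposition \ref{pr:part} gives for every $\nu$ an $\eps$-regular law $\nu'=\nu_A\le n\nu$, and we always have $\nu'(b)+F^{\nu'}(1,0,0)\le F_*$. So the sup-inf is $\lessapprox F_*$.

Conversely, let $\nu$ be the law of the label under the Gibbs law at $(1,0,0,b)$, conditioned on one of its cells. Every $\nu'\le n\nu$ is $\eps$-regular, and $\nu'(b)+F^{\nu'}(1,0,0)\ge F_*-o(1)$ by (\ref{eq:near}). So the sup-inf is $\approx F_*$. Choosing $m$ large, and then $J$, $\eps$ and $n_0$, proves the theorem. \qed

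\end{document}
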